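# Dimension-Free Active Sets and Pivot Counts for Perturbed Linear Programs with ℓ₁-Bounded Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Active-set solvers for large linear programs are fast when few variables are active and the active set changes rarely. We prove that random perturbation forces both properties, with bounds that involve neither the number of variables nor the number of constraints. Consider a linear or convex quadratic program with arbitrary matrix entries in $[-1,1]$. Add independent exponential, Laplace or Gumbel noise of scale $\sigma$ to its costs and right-hand sides, and let $R\ge\sigma$. Except with exponentially small probability, every exact primal-dual solution of $\ell_1$ norm at most $R$ has $O((R/\sigma)^2)$ nonzeros, and this order is optimal. On the event that such a solution exists, Lemke's algorithm, which for linear programs is Dantzig's self-dual simplex method, finds one in $O((R/\sigma)^4)$ expected pivots.

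Without noise in the input, the same method with its own random perturbation reaches feasibility tolerance $\varepsilon$ in $O((R\log N/\varepsilon)^4)$ expected pivots. Here $N$ counts variables and constraints, and the same bounds on entries and solution norm are assumed. For the relaxation of pairwise MAP inference with $\ell_1$-bounded optimal messages, this gives active sets logarithmic in the domain size and, after preprocessing, running time polylogarithmic in it.

## 1 Introduction

The linear programming (LP) relaxation of MAP inference has a variable for each state of each factor, so large output domains make even one pass over the variables expensive. Huang et al. [1] address this with the Greedy Direction Method of Multiplier (GDMM), which works on a set of active states. On their graph matching data, a factor has over a million states, of which 1.66 are active on average.

Their analysis does not explain such numbers. It gives a linear rate whose constants involve a pyramidal width and error-bound constants, and these can deteriorate as the domain grows. The repaired analysis of Gidel, Pedregosa and Lacoste-Julien [2] also depends on the geometry of the whole polytope. This leaves a question that concerns linear programming in general: *can an active-set method solve an LP exactly while both the size of its active set and its number of steps are independent of the size of the LP?*

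We answer this question affirmatively for perturbed programs with bounded entries and $\ell_1$-bounded solutions. The method is a classical pivoting algorithm rather than GDMM. The matrix is never perturbed, so zero patterns and marginalization structure are retained. With $\kappa=R/\sigma$, the contributions are:

- an $O(\kappa^2)$ bound on the support of exact solutions, with a matching lower bound;
- an $O(\kappa^4)$ bound on the expected number of pivots, with $O(N\kappa^6)$ expected arithmetic operations, although the matrix can have order $N^2$ entries;
- consequences for unperturbed programs, including MAP inference over large domains.

**Related work.** Smoothed analysis of the simplex method began with Spielman and Teng [3], who perturb the matrix. In their model, Bach and Huiberts [4] obtain $O(\sigma^{-1/2}d^{11/4}\log^{7/4}n)$ pivots for $d$ variables and $n$ constraints. Closest to our model are Kelner and Spielman [5] and Bach, Black, Huiberts and Kafer [6]. They fix the matrix, add exponential noise to the right-hand side, and analyze a shadow-vertex rule. All these bounds grow polynomially with $d$. Ours do not, but they use an $\ell_1$ normalization and have a higher power of $1/\sigma$ than [4].

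Average-case analyses of the self-dual method [7, 8, 9] use random matrices, and their bounds grow with at least one of the two dimensions. Pang et al. [10] prove that parametric simplex iterates for the Dantzig selector are sparse under sparse-eigenvalue conditions. Li and Singer [11] bound the length of the smoothed Lasso path by a polynomial in the dimensions. We know of no earlier pivot bound for arbitrary bounded matrices that is polynomial in $R/\sigma$ and free of both dimensions.

Matrix games have sparse *approximate* equilibria [12, 13], and approximate equilibria can be found in sublinear time by sampling [14]. Sampling is faster than our bound when an approximation suffices. It does not describe exact solutions or simplex paths.

Our proof uses several older ideas. Counting pivots through probabilities of cones follows Smale [7]. Adding a multiple of the identity to a monotone map and comparing volumes is rooted in Minty's parametrization; see [15]. Friedlander and coauthors [16] compare the measures of optimality cones before and after quadratic regularization. Lemma 5 is a relative of the winner-gap bounds of Beier and Vöcking [17].

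## 2 Problem Setup

Let $K\in[-1,1]^{N\times N}$ be *monotone*, meaning $w^TKw\ge0$ for all $w$. It need not be symmetric. The linear complementarity problem $\mathrm{LCP}(\xi)$ asks for $w$ such that

$$w\ge0,\qquad \alpha:=Kw-\xi\ge0,\qquad w^T\alpha=0. \tag{1}$$

The *active set* of $w$ is its support. For $Q\succeq0$, the optimal primal-dual pairs $w=(x,y)$ of

$$\max\ c^Tx-\tfrac12x^TQx\quad\text{s.t.}\quad Ax\le b,\ x\ge0$$

are the solutions of (1) with

$$K=\begin{bmatrix}Q&A^T\\-A&0\end{bmatrix},\qquad \xi=\begin{bmatrix}c\\-b\end{bmatrix}. \tag{2}$$

An LP is the case $Q=0$.

**Noise.** We call $\xi$ *$\sigma$-perturbed* if its coordinates are independent and have densities $p_i$ satisfying

$$p_i(t+h)\ge e^{-h/\sigma}p_i(t)\qquad\text{for all }t\in\mathbb R,\ h\ge0. \tag{3}$$

This holds for $\xi_i=\theta_i+\sigma g_i$, where $\theta$ is arbitrary and $g_i$ is standard exponential, Laplace, logistic or Gumbel.

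**Parameters.** Fix $R\ge\sigma$ and put $\kappa=R/\sigma$. Let $\mathcal E_R$ be the event that (1) has a solution with $\|w\|_1\le R$. Let $\delta_s^s$ be the largest absolute value of an $s\times s$ minor of $K$, with $\delta_s=0$ for $s>N$. Let $s_*\ge1$ be any integer such that

$$\delta_s\le \frac{s}{2e\kappa}\qquad\text{for all }s>s_*. \tag{4}$$

Hadamard's inequality gives $\delta_s\le\sqrt s$, so $s_*=\lceil30\kappa^2\rceil$ is always valid.

For an LP, each nonzero minor of $K$ is, up to sign, a product of two minors of $A$ whose orders sum to $s$. If the columns of $A$ have Euclidean norm at most $\sqrt r$, then $\delta_s\le\sqrt r$, and $s_*=\lceil6\kappa\sqrt r\rceil$ is valid.

Running times count exact arithmetic operations, with unit-cost access to the entries of $K$.

## 3 The Pivoting Algorithm

The algorithm follows solutions of $\mathrm{LCP}(\xi-v\mathbf1)$ from large $v$ to $v=0$. It works with the system

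$$\alpha=Kw+v\mathbf1-\xi,\qquad w,\alpha\ge0. \tag{5}$$

> **Algorithm 1** (Lemke [18], with covering vector $\mathbf 1$)
>
> 1. If $\xi\le0$, return $w=0$. Otherwise set $w=0$, $j=\arg\max_i\xi_i$ and $v=\xi_j$. Let $w_j$ be the entering variable.
> 2. Increase the entering variable, holding the other nonbasic variables at zero, until a basic variable reaches zero. If none does, report infeasibility.
> 3. If that variable is $v$, return $w$. If it is $w_l$ or $\alpha_l$, let the other member of this pair enter, and go to Step 2.

For an LP, this follows optimal pairs for the costs $c-v\mathbf1$ and right-hand sides $b+v\mathbf1$. It is Dantzig's self-dual parametric simplex method [19, 20]. It needs no Phase I and does not use $R$ or $\sigma$.

We use the following classical facts [18; 21, Section 4.4]. Suppose $\xi$ is not in the span of any $N-1$ columns of $[K,\mathbf1,I]$, which holds almost surely. Then all basic variables are positive and no basis is repeated. Moreover, for monotone $K$, the algorithm returns a solution whenever $\{w\ge0:Kw\ge\xi\}$ is nonempty.

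Call a pair $(T,j)$ with $j\notin T$ a *corner* if (5) has a solution, for some real $v$, in which $w$ has support $T$ and $\alpha$ vanishes on $T\cup\{j\}$. Almost surely this solution is unique for every corner. The *size* of the corner is $|T|$ and its *norm* is $\|w\|_1$. Every pivot except the last reaches a new corner.

At a corner of size $s$, it suffices to maintain the inverse of the square matrix $[K_{T\cup\{j\},T},\mathbf1]$. A pivot changes at most one row and one column, so updating the inverse costs $O((s+1)^2)$. The ratio test costs $O(N(s+1))$.

## 4 Main Results

**Theorem 1 (Active Set Size).** *Let $K\in[-1,1]^{N\times N}$ be monotone and let $\xi$ be $\sigma$-perturbed. For $s\ge1$, the probability that (1) has a solution with $\|w\|_1\le R$ and exactly $s$ nonzeros is at most*

$$(e\kappa\delta_s/s)^s.$$

*Hence, for every integer $s\ge s_*$, and in particular for $s\ge30\kappa^2$, a solution with $\|w\|_1\le R$ and more than $s$ nonzeros exists with probability at most $2^{-s}$.*

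**Theorem 2 (Pivot Count).** *Under the same assumptions, Algorithm 1 almost surely returns an exact solution on $\mathcal E_R$, and*

$$\mathbb E\big[\#\text{pivots}\cdot 1_{\mathcal E_R}\big]\le60\,\kappa\,s_*^{3/2}.$$

*With the same indicator, the expected size of the largest active set is $O(s_*+\log\kappa)$, and the expected number of operations is $O(N\kappa s_*^{5/2})$. For every such $K$, these three quantities are therefore $O(\kappa^4)$, $O(\kappa^2)$ and $O(N\kappa^6)$.*

Noise is essential. Murty's example [22], suitably rescaled, is monotone, has entries in $[0,1]$ and a solution of norm at most one, and requires exponentially many pivots.

*Gaussian noise.* For independent Gaussian noise of standard deviation $\sigma_0$, both theorems hold with $\sigma=\sigma_0/L$, where $L=\sqrt{2\ln(2N)}$, and with the bounds doubled. To see this, replace the exponent $t^2/2$ in the standard Gaussian density by $Lt-L^2/2$ for $t>L$. This increases the function and adds mass at most $1/(2N)$. After normalizing and scaling, the new density satisfies (3). The Gaussian product density is at most $(1+1/(2N))^N<2$ times the new product density.

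**Theorem 3 (Lower Bound).** *There is a constant $c_0>0$ with the following property. For all sufficiently small $\sigma$, there is an LP with entries in $[0,1]$ and exponential noise of scale $\sigma$ such that, with probability at least $1/2$, it is solvable and every optimal primal-dual pair has $\ell_1$ norm at most $8$ and at least $c_0/\sigma^2$ nonzeros.*

Thus the order $\kappa^2$ in Theorem 1 is optimal. Any method that starts at zero and activates a bounded number of coordinates per pivot needs $\Omega(\kappa^2)$ pivots.

The next two results assume no randomness in the input.

**Theorem 4 (Unperturbed Inputs).** *Let $K\in[-1,1]^{N\times N}$ be monotone, and suppose $\mathrm{LCP}(\theta)$ has a solution $w^*$ with $\|w^*\|_1\le R$. Given $0<\varepsilon\le R$, put*

$$\sigma=\frac{\varepsilon}{2\ln(2N)},\qquad \xi=\theta-\varepsilon\mathbf1+\sigma g,$$

*where the $g_i$ are independent standard exponentials conditioned on $g_i\le\ln(2N)$. Then $\|\xi-\theta\|_\infty\le\varepsilon$, and Algorithm 1 almost surely solves $\mathrm{LCP}(\xi)$. The bounds of Theorem 2 hold without the indicator, up to a factor of two, with*

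$$\kappa=4R\ln(2N)/\varepsilon. \tag{6}$$

*For an LP with $\theta=(c,-b)$ and $w^*=(x^*,y^*)$, the output $(x,y)\ge0$ satisfies $Ax\le b+\varepsilon\mathbf1$, $A^Ty\ge c-\varepsilon\mathbf1$, and*

$$\mathrm{OPT}-\varepsilon\|x^*\|_1\le b^Ty\le c^Tx\le\mathrm{OPT}+\varepsilon\|y^*\|_1. \tag{7}$$

For example, a zero-sum game with payoffs $G_{ij}\in[-1,1]$ corresponds to $A_{ij}=(2+G_{ij})/3$, $b=\mathbf 1$ and $c=\mathbf1$, so $R=6$ suffices. Normalizing $x$ and $y$ gives an $O(\varepsilon)$-equilibrium after $O((\log N/\varepsilon)^4)$ expected pivots.

Now consider a pairwise model on a simple graph $(\mathcal V,\mathcal F)$ of maximum degree $\Delta\ge1$, with $k\ge2$ labels. It has $q=|\mathcal V|+|\mathcal F|$ tables of finite potentials, each shifted to have maximum zero. Its relaxation is

$$\max_{z\ge0}\ \sum_i\theta_i^Tz_i+\sum_f\theta_f^Tz_f\quad\text{s.t.}\quad\mathbf1^Tz_i=\mathbf1^Tz_f=1,\quad M_{if}z_f=z_i, \tag{8}$$

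where $M_{if}$ marginalizes edge $f$ onto its endpoint $i$. The dual minimizes, over messages $\mu$,

$$d(\mu)=\sum_i\max_a\Big[\theta_i(a)+\sum_{f\ni i}\mu_{if}(a)\Big]+\sum_{f=ij}\max_{a,b}\big[\theta_f(a,b)-\mu_{if}(a)-\mu_{jf}(b)\big].$$

Writing each equality as two inequalities gives an instance of (2) with $N=O(qk^2)$.

**Theorem 5 (MAP Inference).** *Suppose some minimizer of $d$ satisfies $\|\mu^*\|_1\le Bq$. Let $R=(1+3B)q$, let $0<\varepsilon\le1$, and define $\kappa$ by (6). The procedure of Theorem 4 has the following guarantees.*

1. *It returns $z\ge0$ that violates each scalar constraint of (8) by at most $\varepsilon$ and has objective within $\varepsilon R$ of $\mathrm{OPT}$. It also returns messages with $d(\mu)\le\mathrm{OPT}+\varepsilon R$.*
2. *The expected size of its largest active set, divided by the number $q$ of tables, is $O((1+B)\sqrt\Delta\,\log N/\varepsilon)$.*
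3. *It makes $O(\Delta^{3/4}\kappa^{5/2})$ expected pivots. After $O(N\log^2k)$ preprocessing, it uses $O(\Delta^{9/4}\kappa^{11/2})$ expected operations.*

For fixed $B$, the domain size enters these bounds only through $\log N$, apart from preprocessing.

## 5 Proof Roadmap

We write the probability of each active set as a determinant times an integral. Adding $\lambda I$ to $K$ makes the determinant at least $\lambda^s$ on sets of size $s$, while it reduces the integral by at most a factor $e^{\lambda\kappa}$. The regularized probabilities sum to at most one, so large active sets must be rare. To count pivots, we then charge each corner to the two active sets that meet there.

The first lemma keeps the path inside the $\ell_1$ ball.

**Lemma 1 (Monotonicity).** *For any monotone $K$, if $w$ solves $\mathrm{LCP}(\xi)$ and $w'$ solves $\mathrm{LCP}(\xi')$, then*

$$(\xi-\xi')^T(w-w')\ge(w-w')^TK(w-w')\ge0.$$

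*Consequently, solutions are unique when $K+K^T\succ0$. On $\mathcal E_R$, every point visited by Algorithm 1 has $\|w\|_1\le R$.*

Let $\Phi_i$ be the distribution function of $\xi_i$. For nonempty $T$, let $K_T$ be the corresponding principal submatrix. Let $\Omega_T(R)$ be the set of $w\ge0$ with support $T$ and $\|w\|_1\le R$, equipped with Lebesgue measure in the coordinates $T$. Define

$$\rho_T(w,v)=\prod_{i\in T}p_i\big((Kw)_i+v\big)\prod_{i\notin T}\Phi_i\big((Kw)_i+v\big),$$

$$V_T=\int_{\Omega_T(R)}\rho_T(w,0)\,dw,\qquad W_T(R)=\int_{\Omega_T(R)}\int_{\mathbb R}\rho_T(w,v)\,dv\,dw,$$

and $D_T=\det(K_T+\mathbf1\mathbf1^T)$. Sums over $T$ run over nonempty sets.

**Lemma 2 (Packing).** *For all $\lambda>0$ and $R>0$,*

$$\sum_T\det(K_T+\lambda I)\,V_T\le e^{\lambda R/\sigma}, \tag{9}$$

$$\sum_T\det(K_T+\lambda I+\mathbf1\mathbf1^T)\,W_T(R)\le(2+\lambda)R\,e^{\lambda R/\sigma}. \tag{10}$$

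*Both determinants are at least $\lambda^{|T|}$. Moreover, $D_T\ge0$ and*

$$\sum_TD_TW_T(R)\le2R. \tag{11}$$

For nonempty $T$ and $j\notin T$, write $U=T\cup\{j\}$ and define

$$J_{T,j}=\big|\det[K_{U,T},\mathbf1]\big|,\qquad X_{T,j}=\int_{\Omega_T(R)}\int_{\mathbb R}\rho_U(w,v)\,dv\,dw.$$

**Lemma 3 (Cell Probabilities).** *Problem (1) has a solution in $\Omega_T(R)$ with probability $|\det K_T|\,V_T$. The pair $(T,j)$ is a corner of norm at most $R$ with probability $J_{T,j}X_{T,j}$.*

The next three lemmas bound $J_{T,j}$ and $X_{T,j}$ by the quantities that appear in Lemma 2.

**Lemma 4 (Corner Determinant).** *With $s=|T|$,*

$$J_{T,j}^2\le D_TD_U\qquad\text{and}\qquad J_{T,j}\le(s+1)\delta_s^s.$$

**Lemma 5 (Charging the Smaller Set).**

$$\sum_{j\notin T}X_{T,j}\le\frac{|T|}{\sigma}W_T(R).$$

**Lemma 6 (Charging the Larger Set).**

$$X_{T,j}\le\frac{3|U|}{\sigma}W_U(2R).$$

These lemmas suffice for the upper bounds.

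**Proof of Theorem 1.** By Lemma 3 and (9), the probability is at most

$$\sum_{|T|=s}|\det K_T|\,V_T\le\delta_s^s\lambda^{-s}e^{\lambda\kappa}.$$

Choose $\lambda=s/\kappa$. By (4), the resulting bound is at most $2^{-s}$ for $s>s_*$. Summing the tail gives the second statement. □

**Proof of Theorem 2.** Correctness follows from the facts in Section 3. Let $Z_s$ count the corners of size $s$ and norm at most $R$. Almost surely $Z_0=1$. By Lemma 1, the number of pivots on $\mathcal E_R$ is at most $2+\sum_{s\ge1}Z_s$.

*Small corners.* All sums in this step run over pairs $(T,j)$ with $1\le|T|\le s_*$. Lemmas 3 and 4 and the Cauchy–Schwarz inequality give

$$\sum_{s=1}^{s_*}\mathbb EZ_s\le\Big(\sum D_TX_{T,j}\Big)^{1/2}\Big(\sum D_UX_{T,j}\Big)^{1/2}.$$

By Lemma 5 and (11), the first sum is at most $2\kappa s_*$. Each $U$ arises from $|U|\le s_*+1$ pairs. Lemma 6 and (11), applied at radius $2R$, therefore bound the second sum by

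$$\frac{3(s_*+1)^2}{\sigma}\cdot4R\le48\kappa s_*^2.$$

Hence

$$\sum_{s=1}^{s_*}\mathbb EZ_s\le10\,\kappa\,s_*^{3/2}. \tag{12}$$

*Large corners.* For $s>s_*$, use Lemmas 3, 4 and 5, followed by (10) with $\lambda=s/\kappa$:

$$\begin{aligned}\mathbb EZ_s&\le(s+1)\delta_s^s\,\frac s\sigma\sum_{|T|=s}W_T(R)\\&\le s(s+1)(s+2\kappa)\,(e\kappa\delta_s/s)^s\\&\le s(s+1)(s+2\kappa)\,2^{-s}.\end{aligned} \tag{13}$$

The last expression sums over $s\ge1$ to $32+16\kappa$. Since $\kappa\ge1$, the expected pivot count is at most

$$10\kappa s_*^{3/2}+34+16\kappa\le60\kappa s_*^{3/2}.$$

*Work and active sets.* For each fixed $p\ge0$, (12) and (13) give

$$\sum_{s\ge0}(s+1)^p\,\mathbb EZ_s=O\big(\kappa s_*^{p+3/2}\big). \tag{14}$$

The case $p=1$ bounds the number of operations. With $s_1=s_*+\lceil2\log_2\kappa\rceil$, the largest active set on $\mathcal E_R$ has size at most $1+s_1+\sum_{s>s_1}sZ_s$. By (13), the last sum has expectation at most $\sum_s6s^42^{-s/2}=O(1)$. □

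**Proof of Theorem 4.** Every coordinate of $\theta-\xi$ lies in $[\varepsilon/2,\varepsilon]$. Thus $Kw^*\ge\xi$, and Algorithm 1 almost surely returns a solution $w$. By Lemma 1,

$$\tfrac\varepsilon2\|w\|_1\le(\theta-\xi)^Tw\le(\theta-\xi)^Tw^*\le\varepsilon R.$$

Now consider unconditioned exponentials. The event $\max_i g_i\le\ln(2N)$ has probability at least $1/2$, and we have just shown that it is contained in $\mathcal E_{2R}$ up to a null set. Apply Theorem 2 at radius $2R$ and divide by this probability.

For an LP, write $\xi=(c',-b')$. Then $c-\varepsilon\mathbf1\le c'\le c$ and $b\le b'\le b+\varepsilon\mathbf1$, which gives both feasibility statements. Strong duality gives

$$b^Ty\le b'^Ty=c'^Tx\le c^Tx.$$

The outer inequalities of (7) follow from $b^Ty\ge y^TAx^*\ge(c-\varepsilon\mathbf1)^Tx^*$ and $c^Tx\le y^{*T}Ax\le y^{*T}(b+\varepsilon\mathbf1)$. □

The lower bound and the MAP application need one further lemma each.

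**Lemma 7 (Sign Matrix).** *There is $\beta>0$ such that, for all large $n$, some $H\in\{\pm1\}^{n\times n}$ satisfies*

$$\max_i(Hx)_i\ge\tfrac12\|x\|_2,\qquad\min_j(H^Tx)_j\le-\tfrac12\|x\|_2$$

*for every $x$ with at most $\beta n$ nonzeros.*

**Lemma 8 (Ratio Test).** *For the perturbed form of (8), after $O(N\log^2k)$ preprocessing, a pivot from a corner of size $s$ takes $O((s+q)^3)$ operations.*

**Proof of Theorem 3.** Let $n=\lfloor1/(200\sigma^2)\rfloor$, take $H$ from Lemma 7, and set

$$A=(2\cdot\mathbf1\mathbf1^T+H)/3,\qquad c=\mathbf1+\sigma g,\qquad b=\mathbf1-\sigma g',$$

where $g$ and $g'$ have independent standard exponential coordinates. Then $\xi=(c,-b)$ satisfies (3).

We have $\mathbb E(\|g\|_2^2+\|g'\|_2^2)=4n$. By Markov's inequality, with probability at least $1/2$ both $\sigma\|g\|_2$ and $\sigma\|g'\|_2$ are at most $\sigma\sqrt{8n}\le1/5$. Assume this event holds.

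The LP is then feasible and bounded, with positive optimal value. Let $(x,y)$ be any optimal pair. Since $A_{ij}\ge1/3$, we have $\|x\|_1\le3$. Strong duality gives $\frac45\|y\|_1\le\frac65\|x\|_1$, so the pair has norm at most $8$.

Suppose both $x$ and $y$ have at most $\beta n$ nonzeros. From $Ax\le\mathbf1$, $A^Ty\ge\mathbf1$ and Lemma 7,

$$2\|x\|_1+\tfrac12\|x\|_2\le3\le2\|y\|_1-\tfrac12\|y\|_2.$$

So $\|y\|_1-\|x\|_1\ge\frac14(\|x\|_2+\|y\|_2)$. On the other hand, $c^Tx=b^Ty$ gives

$$\|y\|_1-\|x\|_1=\sigma g^Tx+\sigma g'^Ty\le\tfrac15(\|x\|_2+\|y\|_2).$$

Since $x\ne0$, this is a contradiction. □

**Proof of Theorem 5.** An optimal $z$ has $\ell_1$ norm $q$. Given $\mu^*$, optimal multipliers $\nu^*$ for the normalization constraints are the $q$ maxima in $d(\mu^*)$. Each table has maximum zero and each message occurs in two of these maxima, so $\|\nu^*\|_1\le2\|\mu^*\|_1$. Splitting multipliers into positive and negative parts preserves their norm. Thus there is an optimal pair with $\|x^*\|_1=q$ and $\|y^*\|_1\le3Bq$, and Theorem 4 applies.

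This proves the claims about $z$. Recombine the dual output into multipliers $(\mu,\nu)$. Since $A^Ty\ge c-\varepsilon\mathbf1$, each maximum in $d(\mu)$ exceeds the corresponding entry of $\nu$ by at most $\varepsilon$. By (7),

$$d(\mu)\le b^Ty+\varepsilon q\le\mathrm{OPT}+\varepsilon R.$$

A column of $A$ has at most $2\Delta+4$ nonzeros, all equal to $\pm1$. We may therefore take $s_*=\lceil6\kappa\sqrt{2\Delta+4}\rceil$, which gives the active-set and pivot bounds. Since $q\le s_*$, Lemma 8 and (14) with $p=3$ bound the expected work by $O(\kappa s_*^{9/2})$. □

## 6 Proof of Lemmas

**Proof of Lemma 1.** Let $\alpha$ and $\alpha'$ be the two slack vectors. Complementarity gives

$$(w-w')^T(\alpha-\alpha')=-w^T\alpha'-w'^T\alpha\le0.$$

Substituting $\alpha-\alpha'=K(w-w')-(\xi-\xi')$ proves the inequality. Taking $\xi=\xi'$ proves uniqueness.

A visited point $w'$ with $v>0$ solves $\mathrm{LCP}(\xi-v\mathbf1)$. Hence $v(\|w\|_1-\|w'\|_1)\ge0$ for every solution $w$ of $\mathrm{LCP}(\xi)$. The bound extends to the final point by continuity along the last edge. □

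**Proof of Lemma 2.** For $\gamma\in\{0,1\}$, let $K'=K+\lambda I+\gamma\mathbf1\mathbf1^T$. Since $x^TK'_Tx\ge\lambda\|x\|_2^2$, all singular values of $K'_T$ are at least $\lambda$ and all its real eigenvalues are positive. Therefore $\det K'_T\ge\lambda^{|T|}$.

For $u\in\mathbb R$, let $\mathcal A_T(u)$ be the event that the complementarity problem with matrix $K'$ and vector $\xi-u\mathbf1$ has a solution in $\Omega_T(R)$. For fixed $u$, these events are disjoint by Lemma 1.

Change variables by $\xi_T=K'_Tw_T+u\mathbf1$, and write $v=u+\gamma\|w\|_1$. Then

$$\Pr\mathcal A_T(u)=\det K'_T\int_{\Omega_T(R)}\prod_{i\in T}p_i\big((Kw)_i+v+\lambda w_i\big)\prod_{i\notin T}\Phi_i\big((Kw)_i+v\big)\,dw.$$

The shifts $\lambda w_i$ are nonnegative and sum to at most $\lambda R$, whatever the size of $T$. By (3),

$$\Pr\mathcal A_T(u)\ge e^{-\lambda R/\sigma}\det K'_T\int_{\Omega_T(R)}\rho_T(w,u+\gamma\|w\|_1)\,dw. \tag{15}$$

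Summing over $T$ with $\gamma=u=0$ proves (9).

Now take $\gamma=1$. The entries of $K'$ lie in $[0,2+\lambda]$. On $\mathcal A_T(u)$ we have $\xi\le K'w+u\mathbf1$, with equality in at least one coordinate. Hence

$$0\le\max_i\xi_i-u\le(2+\lambda)R.$$

For each $\xi$, the values of $u$ for which some $\mathcal A_T(u)$ occurs thus lie in an interval of length $(2+\lambda)R$. Disjointness and Tonelli's theorem give

$$\sum_T\int_{\mathbb R}\Pr\mathcal A_T(u)\,du\le(2+\lambda)R.$$

Integrating (15) over $u$ proves (10). Letting $\lambda\downarrow0$ gives $D_T\ge0$ and (11). □

**Proof of Lemma 3.** A solution with support $T$ requires $\xi_T=K_Tw_T$, together with $\xi_i\le(Kw)_i$ outside $T$. If $K_T$ is singular, then $\xi_T$ must lie in a proper subspace, which has probability zero. Otherwise, change variables from $\xi_T$ to $w_T$ and integrate out the other coordinates.

The argument for corners is the same. It uses the linear map $(w_T,v)\mapsto\xi_U=K_{U,T}w_T+v\mathbf1$, whose determinant has absolute value $J_{T,j}$. □

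**Proof of Lemma 4.** Expanding the determinant along its last column gives the second bound.

For the first bound, replace $K$ by $K+\lambda I$ and let $\lambda\downarrow0$ at the end. We may thus assume that $C=K_U+\mathbf1\mathbf1^T$ is invertible. Adding the last column of $[K_{U,T},\mathbf1]$ to every other column produces $[C_{U,T},\mathbf1]$. Cramer's rule gives

$$J_{T,j}=D_U\,\big|(C^{-1}\mathbf1)_j\big|,\qquad D_T=D_U\,(C^{-1})_{jj}.$$

Put $x=C^{-T}e_j$. By monotonicity,

$$(C^{-1})_{jj}=x^TCx\ge(\mathbf1^Tx)^2=(C^{-1}\mathbf1)_j^2.$$

Multiplying by $D_U^2$ completes the proof. □

**Proof of Lemma 5.** The claim is trivial if $T$ contains every index. Otherwise fix $w\in\Omega_T(R)$ and write $\rho_T(w,v)=P(v)G(v)$, where $P$ is the product over $T$ and $G$ is the product over its complement.

The function $G$ is the distribution function of $\max_{i\notin T}(\xi_i-(Kw)_i)$, and it is absolutely continuous. By the product rule, for almost every $v$,

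$$\sum_{j\notin T}\rho_{T\cup\{j\}}(w,v)=P(v)G'(v).$$

By (3), $P(u)\ge e^{-|T|(u-v)/\sigma}P(v)$ for $u\ge v$. Therefore

$$\int P(u)G(u)\,du=\int G'(v)\int_v^\infty P(u)\,du\,dv\ge\frac{\sigma}{|T|}\int P(v)G'(v)\,dv.$$

Integrating over $w$ gives the claim. □

**Proof of Lemma 6.** For $w\in\Omega_T(R)$ and $0<h\le R$, the point $w+he_j$ lies in $\Omega_U(2R)$. Moving from $(w,v)$ to $(w+he_j,v+h)$ increases the argument of the $i$-th factor of $\rho_U$ by $h(K_{ij}+1)\in[0,2h]$. Distribution functions are nondecreasing, so (3) gives

$$\rho_U(w+he_j,v+h)\ge e^{-2|U|h/\sigma}\rho_U(w,v).$$

Integrating over $w$, $v$ and $h$ yields

$$W_U(2R)\ge\frac{\sigma\,(1-e^{-2|U|\kappa})}{2|U|}X_{T,j}\ge\frac{\sigma}{3|U|}X_{T,j},$$

where the last step uses $\kappa\ge1$. □

**Proof of Lemma 7.** Choose $H$ uniformly at random. For a uniform sign vector $h$ and $x\ne0$, we have $\mathbb E(h^Tx)^2=\|x\|_2^2$ and $\mathbb E(h^Tx)^4\le3\|x\|_2^4$. The Paley–Zygmund inequality and symmetry give

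$$\Pr\big[h^Tx\ge\tfrac12\|x\|_2\big]\ge\tfrac3{32}>\tfrac1{11}.$$

We use the $\varepsilon$-net bound of [23] in the following form. For any distribution on $\mathbb R^m$ and $n\ge\max(m+1,8/\eta)$, the probability that $n$ independent samples miss some halfspace of measure greater than $\eta$ is at most

$$2\big(2en/(m+1)\big)^{m+1}2^{-\eta n/2}.$$

Apply this with $\eta=1/11$ to each support of size $m=\lfloor\beta n\rfloor$, once for the rows of $H$ and once for the rows of $-H^T$. The total failure probability is at most

$$4\,(en/m)^m\big(2en/(m+1)\big)^{m+1}2^{-n/22}.$$

This is less than one when $\beta$ is a small enough constant and $n$ is large. □

**Proof of Lemma 8.** Arrange the coordinates of $\xi$ into arrays. There is one $k\times k$ array for the states of each edge and one array of length $k$ for the states of each node. There is also one array of length $k$ for each sign of each consistency block $(i,f)$. The $2q$ normalization constraints are treated individually.

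In each array, store the position of the maximum of every rectangle whose side lengths are powers of two. This takes $O(N\log^2k)$ time. Any rectangle is a union of at most four stored ones, so its maximum can be found in constant time.

During a pivot, $w$ is supported on a set $S$ with $|S|\le s+1$. Indices $l\notin S$ that have the same row $K_{l,S}$ have slacks that differ by constants. Within such a group, only the index with the largest $\xi_l$ can block the step.

Call label $a$ of node $i$ *touched* if $S$ contains a state that assigns $a$ to $i$, or a consistency constraint for that label of $i$. If node $i$ has $t_i$ touched labels, then $\sum_it_i\le2|S|$. The touched labels and the gaps between them divide the labels of $i$ into at most $2t_i+1$ intervals.

These intervals and their products partition all the arrays into $O((s+q)^2)$ cells. A cell with more than one index contains no member of $S$, and $K_{l,S}$ is constant on it. It therefore suffices to test the maximizer of each cell. Each test costs $O(s+1)$, and updating the basis inverse costs $O((s+1)^2)$. □

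## 7 Active Set Size Bounds for All Problem Classes

| Problem, with entries in $[-1,1]$ | Valid $s_*$ | Expected pivots |
|---|---|---|
| Any LP, convex QP or monotone LCP | $\lceil30\kappa^2\rceil$ | $O(\kappa^4)$ |
| LP with at most $r$ nonzeros per column | $\lceil6\kappa\sqrt r\rceil$ | $O(r^{3/4}\kappa^{5/2})$ |
| LP with $m$ constraints and $n$ variables | $2\min(m,n)$ | $O(\kappa\min(m,n)^{3/2})$ |

Table 1: Consequences of Theorems 1 and 2 for $\sigma$-perturbed data, with pivots counted on $\mathcal E_R$. The last row uses $\operatorname{rank}K\le2\min(m,n)$.

The first row improves on the trivial support bound when $R/\sigma$ is small compared with $\sqrt N$. Some families of programs have $R$ growing with $N$ and fall outside this range. Both costs and right-hand sides are perturbed, which is why Theorem 5 gives coordinatewise approximate consistency rather than an exactly feasible point of (8). The active-set exponent $2$ is sharp. The best exponent for the pivot count lies between $2$ and $4$, and we have not determined it.
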